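# Robust design of plane trusses is complete for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the simplest robust design problem for plane trusses, maximizing the least eigenvalue of the stiffness matrix at a given volume, contains general semidefinite programming. Consider a semidefinite feasibility problem of order $n$, with diagonal bounded by one and $s$ nonzero integer coefficients of $L$ bits. We convert it into a ground structure with $O(n+sL)$ bars, which may cross, and a design that is optimal exactly when the problem is feasible. The loss of accuracy is polynomial, so a high accuracy truss solver would solve these problems with the same exponent in its running time. The exact truss problem, even without crossing bars, is polynomially equivalent to unrestricted semidefinite feasibility. The same reduction applies to the Lovász number and the maximum cut relaxation. When nodes may move and bar volumes are optimized, every polynomial on a box is, up to an additive constant, the square root of the compliance of a statically determinate plane truss under one load. This geometry problem is therefore complete for the existential theory of the reals.

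**Keywords** semidefinite programming, robust truss design, geometry optimization, computational complexity.

## 1 Introduction

This paper studies the complexity of the following semidefinite program (SDP),

$$V^*=\min_x\ \sum_j x_j\quad\text{s.t.}\quad K(x)\succcurlyeq I,\ \ x\geqslant 0, \tag{1}$$

where $x_j$ are the bar volumes of a plane truss and $K(x)$ is its stiffness matrix. It asks for the lightest structure whose compliance is at most one under every load of unit norm. This is the isotropic case of the robust model of Ben-Tal and Nemirovski [7]. Its only data are the nodes, the supports and the list of bars.

Truss design is a standard application of SDP, see [3], [7] and [8]. Aroztegui, Herskovits, Roche and Bazán [5] developed a feasible direction algorithm for general nonlinear SDP. They applied it to trusses with fixed nodes and with moving nodes. Other authors build solvers that exploit the structure of truss problems [13]. That structure looks very special: each variable multiplies a matrix of rank one, supported on at most four coordinates and determined by plane geometry. With one load the design problem reduces to linear programming, and with finitely many loads to second order cone programming [8]. We ask whether the robust and the geometry models are also easier than the general problems for which algorithms such as [5] are designed.

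The closest earlier results concern linear problems. Kyng and Zhang [15] proved that linear systems with plane truss stiffness matrices are as hard as general linear systems. Ding, Kyng and Zhang [9] reduced linear programming to two-commodity flow in nearly linear time.

For SDP, the complexity of exact feasibility is a long-standing question, see Ramana [20] and Porkolab and Khachiyan [19]. It is at least as hard as comparing numbers given by arithmetic circuits [22]. Laurent [16] studied the special case of positive semidefinite matrix completion, found polynomial instances and left the general case open. For moving nodes, Panina [18] proved a universality theorem for plane frameworks that carry a self-stress.

We show that the two truss models are not easier in the worst case.

- Bounded semidefinite feasibility reduces to (1) in time nearly linear in $n+sL$, with a polynomial loss of accuracy, if bars may cross (Theorem 1). Solutions are read linearly from the Lagrange multiplier of (1).
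- Comparing $V^*$ with a rational number is polynomially equivalent to general semidefinite feasibility, even if bars may not cross (Theorem 2).
- The simultaneous optimization of geometry and bar volumes under one load reproduces the minimization of any polynomial on a box (Theorem 3). The trusses used are rigid and statically determinate throughout the box.

The first two results pass through the vector colorings of Karger, Motwani and Sudan [14]. They therefore extend to the Lovász number and to the relaxation of Goemans and Williamson [11], and the second extends to matrix completion. We read the dual of (1) as an embedding problem, as was done for graph Laplacians in [12] and [21]. The third result uses the load path identity of Maxwell [17].

Section 2 contains definitions and auxiliary lemmas. The reduction is described in section 3 and proved correct in section 4. Section 5 gives its consequences for complexity. Section 6 treats eigenfrequency and geometry models, and section 7 concludes.

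## 2 Notation and basic concepts

### 2.1 Notation

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and $A\succcurlyeq B$ when $A-B$ is positive semidefinite. Both the Euclidean and the trace inner product are denoted $\langle\cdot,\cdot\rangle$. The letter $C$ denotes absolute positive constants, which may change from line to line. Running times are counted in bit operations.

### 2.2 Definitions

**Definition 1** A plane ground structure is a finite set of nodes in $\mathbb R^2$, each either free or a support, together with segments joining pairs of nodes, called bars. A displacement $u$ assigns a vector $u(p)\in\mathbb R^2$ to each free node and zero to each support. The strain of the bar $j$ with ends $p,q$, and the stiffness matrix for unit Young's modulus, are

$$\gamma_j^\top u=\frac{(p-q)^\top(u(p)-u(q))}{\|p-q\|^2},\qquad K(x)=\sum_j x_j\gamma_j\gamma_j^\top. \tag{2}$$

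Bars interact only at common ends. The dual of (1) is

$$\max_Y\ tr(Y)\quad\text{s.t.}\quad \gamma_j^\top Y\gamma_j\leqslant1\ \text{ for all } j,\quad Y\succcurlyeq0. \tag{3}$$

Write $Y$ as the Gram matrix of vectors $U_1(p),U_2(p)$ in some Euclidean space, one for each degree of freedom. Formula (2) then gives each bar a vector strain $S_j$. We call $U$ an *admissible field* if $\|S_j\|\leqslant1$ for all $j$. Its *value* is $tr(Y)=\sum_p(\|U_1(p)\|^2+\|U_2(p)\|^2)$.

**Definition 2** The semidefinite feasibility problem (SDFP) asks, for integer matrices $A_k\in\mathbb S^n$ and integers $\beta_k$, whether some $X\succcurlyeq0$ satisfies $\langle A_k,X\rangle=\beta_k$ for all $k$. A *bounded system* is

$$\langle A_k,X\rangle=\beta_k\ \text{ for all }k,\qquad X\in\mathcal D=\{X\succcurlyeq0:\ X_{ii}\leqslant1\text{ for all }i\}. \tag{4}$$

The *violation* of $X\in\mathcal D$ is $\max_k|\langle A_k,X\rangle-\beta_k|$. Its minimum over $\mathcal D$ is denoted $\varepsilon^*$.

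We suppose that the data of (4) have $s\geqslant1$ nonzero entries, each smaller than $2^L$ in absolute value, and that no equation reads $0=0$. We set

$$N=n+sL,\qquad R=2^Ls.$$

**Definition 3** A *triple system* is a finite list of equations $a+b+c=0$ whose unknowns are unit vectors in a Euclidean space of unrestricted finite dimension. Unit vectors form a *$\delta$-solution* if all these sums have norm at most $\delta$.

**Definition 4** A finite set of equations on unit vectors is *expressible* if there is a triple system, in these vectors and some auxiliary ones, with two properties.

(E1) Unit vectors that satisfy the equations extend to an exact solution of the triple system, possibly in a larger space.

(E2) In every $\delta$-solution the equations hold with error at most $C\delta$.

An expressible condition may be used in place of a triple when expressing further conditions. Each use receives its own auxiliary vectors, and its arguments need not be distinct.

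### 2.3 Some technical results

**Lemma 1** *For a real number $v$, we have $V^*\geqslant v$ if and only if some admissible field has value at least $v$.*

*Proof* If the $\gamma_j$ span the space of displacements, then (1) is strictly feasible and bounded below. So (3) attains the value $V^*$. Otherwise $V^*=+\infty$ and (3) is unbounded. □

The next lemma uses the familiar repeated squaring construction, see [20].

**Lemma 2** *SDFP reduces in polynomial time to the feasibility of a bounded system.*

*Proof* By the solution bound of Porkolab and Khachiyan [19], a feasible instance has a solution whose entries are at most $2^{2^q}$ in absolute value, where $q$ is a fixed polynomial in the input length.

Consider a matrix in $\mathcal D$ of order $n+2q$, with diagonal blocks $X$ and $B^1,\dots,B^q\in\mathbb S^2$. Impose

$$B^i_{11}=1,\qquad 2B^1_{12}=1,\qquad 2B^{i+1}_{12}=2B^i_{22},\qquad \langle A_k,X\rangle=\beta_kB^q_{22}.$$

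Since $B^i_{22}\geqslant(B^i_{12})^2$, every solution has $B^q_{22}\geqslant2^{-2^q}>0$. Then $X/B^q_{22}$ solves the instance.

Conversely, take $B^i_{22}=2^{-2^i}$, multiply the solution given by [19] by $2^{-2^q}$, and set the off-diagonal blocks to zero. □

**Lemma 3** *The following conditions are expressible:*

(N) $a+b=0$;

(O) $\langle a,b\rangle=0$;

(H) $a_1,\dots,a_4$ *are pairwise orthogonal and* $2b=a_1+a_2+a_3+a_4$.

*Proof* (N) Take unknowns $v_{ij}$ for distinct $i,j\in\{1,\dots,5\}$, with $v_{12}=a$ and $v_{21}=b$. Impose $v_{ij}+v_{jk}+v_{ki}=0$ for each directed triangle.

If $b=-a$, choose orthonormal vectors $g_1,\dots,g_5$ with $g_1-g_2=\sqrt2\,a$. Then $v_{ij}=(g_i-g_j)/\sqrt2$ is a solution.

In a $\delta$-solution put $\sigma_{ij}=v_{ij}+v_{ji}$ and $\tau_{ijk}=\sigma_{ij}+\sigma_{jk}+\sigma_{ik}$. Then $\|\tau_{ijk}\|\leqslant2\delta$, and (E2) follows from

$$6\sigma_{12}=2\sum_{k=3}^5\tau_{12k}-\sum_{3\leqslant k<l\leqslant5}(\tau_{1kl}+\tau_{2kl})+2\tau_{345}.$$

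From now on we may use the opposite of any unknown.

(O) If three unit vectors have a sum of norm at most $\delta$, their pairwise inner products are within $3\delta/2$ of $-1/2$. Impose

$$a+c+d=0,\qquad b+c+c'=0,\qquad b-d+d'=0.$$

Up to $C\delta$ we get $\langle b,c\rangle=-1/2$ and $\langle b,d\rangle=1/2$, hence $\langle a,b\rangle=0$. If $a\perp b$, take $c=-(a+b)/2+g/\sqrt2$, where $g$ is a unit vector orthogonal to $a$ and $b$. The three equations then define unit vectors $d,c',d'$.

(H) Impose (O) on the pairs $a_i,a_j$ with $i\ne j$. Add the equations $b_i=b_{i-1}-a_i$ for $i=1,\dots,4$, where $b_0=b$ and $b_4=-b$. Their sum gives (E2). If (H) holds, each $b_i$ is a combination of $a_1,\dots,a_4$ with coefficients $\pm1/2$, so it is a unit vector. □

The following lemma is the main step. It imposes a linear equation on inner products whose individual values are not prescribed, and it restricts the vectors in no other way.

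**Lemma 4** *The condition*

$$\text{(S)}\qquad \sum_{k=1}^4\langle a_k,b_k\rangle=0$$

*is expressible.*

*Proof* To *dilute* a pair $(a,b)$, introduce unit vectors $a',b'$ and $g_i,h_i$ for $i=1,2,3$. Impose (H) on

$$2a'=a+g_1+g_2+g_3,\qquad 2b'=b+h_1+h_2+h_3,$$

and (O) on all pairs $(a,h_j)$, $(g_i,b)$ and $(g_i,h_j)$. These conditions give $4\langle a',b'\rangle=\langle a,b\rangle$ up to $C\delta$.

Dilute each $(a_k,b_k)$ to $(a'_k,b'_k)$, and dilute this pair again to $(a''_k,b''_k)$. Impose (H) on $2a=\sum_k a''_k$ and $2b=\sum_k b''_k$, with new vectors $a,b$. Impose (O) on $(a''_k,b''_l)$ for $k\neq l$, and on $(a,b)$. In a $\delta$-solution we have, up to $C\delta$,

$$0=\langle a,b\rangle=\frac14\sum_k\langle a''_k,b''_k\rangle=\frac1{64}\sum_k\langle a_k,b_k\rangle. \tag{5}$$

This proves (E2).

Now suppose that (S) holds. In the first dilutions, take the 24 auxiliary vectors orthonormal and orthogonal to all $a_k,b_k$. Let $\Gamma_0$ be the Gram matrix of $a_1,b_1,\dots,a_4,b_4$, so $\Gamma_0\preccurlyeq8I$. The vectors $(c_1,\dots,c_8)=(a'_1,b'_1,\dots,a'_4,b'_4)$ have Gram matrix

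$$\Gamma=\tfrac14\Gamma_0+\tfrac34I\preccurlyeq3I.$$

Let $D\succcurlyeq0$ consist of the four diagonal $2\times2$ blocks of $\Gamma$. Then

$$\Theta=I-\tfrac13(\Gamma-D)$$

is positive semidefinite, and its diagonal $2\times2$ blocks are identity matrices.

Take three mutually orthogonal spaces, orthogonal to all vectors chosen so far. In the $i$-th space choose $w_1^i,\dots,w_8^i$ with Gram matrix $\Theta$. In the second dilutions, use $w_r^1,w_r^2,w_r^3$ as the auxiliary vectors of $c_r$. They meet all the orthogonality conditions of a dilution.

The resulting vectors $(c_r+w_r^1+w_r^2+w_r^3)/2$ have Gram matrix

$$\tfrac14(\Gamma+3\Theta)=\tfrac14(3I+D).$$

So the vectors belonging to different indices $k$ are orthogonal. Hence $a$ and $b$ are unit vectors, and the last two equalities of (5) give $a\perp b$. This proves (E1). □

## 3 Description of the reduction

We first write the bounded system as a triple system, and regard its triples as the triangles of a graph. Each vertex then receives a horizontal and a vertical rod, anchored on the coordinate axes.

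A rod reaches its largest value in (3) only if all its bars have the same unit strain vector. Thus each rod stores one unit vector. Where a horizontal and a vertical rod share a node, one inclined bar bounds the angle between their vectors. All rods can reach their largest value together exactly when the triple system has a solution.

### 3.1 The statement of the reduction

**Data.** A bounded system (4).

**Step 1. Triple system.**

(i) Introduce unit vectors $a_i^+,a_i^-$ for $i=1,\dots,n$, and put

$$X_{ij}=\tfrac14\langle a_i^++a_i^-,\,a_j^++a_j^-\rangle. \tag{6}$$

(ii) Call an inner product of two unknowns a *scalar*. The constant $1=\langle a_1^+,a_1^+\rangle$ is a scalar. Conditions (O) and (N) provide the scalar $0$ and the opposite of any scalar. To form the *mean* of two scalars $t,t'$, introduce new unknowns $c,d$ and impose (S) in the form

$$t+t'+\langle-c,d\rangle+\langle-c,d\rangle=0.$$

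(iii) For each $k$, use (6) to write $4(\langle A_k,X\rangle-\beta_k)=\sum_r\alpha_rt_r$. Here the $t_r$ are scalars, the $\alpha_r$ are integers with $0<\alpha_r<2^L$, and each nonzero coefficient contributes four terms.

(iv) Form $2^{-L}\alpha_rt_r$ by $L$ means. Start from $0$ and read the bits of $\alpha_r$ from the lowest. Take the mean with $t_r$ when the bit is one, and with $0$ otherwise.

(v) Add zeros until the number of terms is the next power of two, $2^{d_k}\leqslant 8s$. Combine them by a complete binary tree of means, and impose (O) on the last scalar.

(vi) Replace all conditions by triples, using Lemmas 3 and 4.

**Step 2. Graph.**

Replace every occurrence of an unknown $v$ in a triple by a new unknown $v'$. Tie $v'$ to $v$ by the triple system for (N). Every triple now has three distinct unknowns, and two triples share at most one.

Let $G$ be the graph whose vertices $1,\dots,\nu$ are the unknowns and whose edges are the pairs lying in a triple. The triples partition its edges into triangles.

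**Step 3. Ground structure.**

(i) Choose numbers $1\leqslant z_1<\dots<z_\nu$, and let $p_{ij}=(z_j,z_i)$. Choose a set $F$ of these points as free nodes. It must contain every $p_{ii}$, and $p_{ij}$ for every edge $ij$ with $i>j$.

(ii) *Row $i$* consists of a support at $(0,z_i)$ and the free nodes of ordinate $z_i$. *Column $j$* consists of a support at $(z_j,0)$ and the free nodes of abscissa $z_j$. Join consecutive nodes of each row and each column by bars.

(iii) Join each node $p$ required in (i) to a support at $p+w/\|w\|^2$ by a *test bar*, where

$$w=(2/z_i,\,-1/z_i)\ \text{ for } p=p_{ii},\qquad w=(1/z_j,\,1/z_i)\ \text{ for } p=p_{ij},\ i>j. \tag{7}$$

By (2), its strain is $-w^\top u(p)$.

**Step 4. Design.**

A horizontal bar receives the volume $\bar x_j$ equal to its length times the sum of the abscissas of the free nodes of its row that lie at or beyond its right end. Vertical bars are treated in the same way, using ordinates and upper ends. Test bars receive volume zero. Put

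$$V_0=\sum_{p\in F}\|p\|^2. \qquad □$$

We use two choices in Step 3(i).

In the *compact layout*, $z_i=1+i/(4\nu)$ and $F$ contains only the required nodes. The free nodes lie in a square of side $1/4$. Test bars have length at least $1/\sqrt5$, so their supports lie outside this square.

In the *noncrossing layout*, $z_i=2^i$ and $F$ contains all $\nu^2$ points. Rows and columns then meet only at nodes. Apart from its free end, the test bar at $p_{ij}$ with $i>j$ lies in the open cell $(z_j,2z_j)\times(z_i,2z_i)$. The one at $p_{ii}$ lies in $(z_i,2z_i)\times(z_i/2,z_i)$. These cells are disjoint and meet no row or column, so no two bars cross.

## 4 Correctness of the reduction

We treat the triple system first and the truss afterwards.

**Proposition 1** *The graph $G$ has $O(N)$ vertices and edges. Formula (6) maps the exact solutions of its triple system onto the solutions of (4). It maps every $\delta$-solution to a matrix in $\mathcal D$ with violation at most $CR^2\delta$.*

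*Proof* Step 1 forms $O(sL)$ means, each using a bounded number of triples. Step 2 multiplies the number of triples by a constant. It preserves exact solutions and changes the errors by a constant factor at most.

The matrix (6) always belongs to $\mathcal D$. Conversely, let $X$ solve (4) and be the Gram matrix of $v_1,\dots,v_n$. Take a unit vector $g$ orthogonal to these and put $a_i^\pm=v_i\pm\sqrt{1-\|v_i\|^2}\,g$. Then (6) holds.

A mean of scalars lies in $[-1,1]$, so it is the inner product of two unit vectors. We can therefore choose the new pairs one after another. The last scalar of equation $k$ equals

$$2^{2-L-d_k}(\langle A_k,X\rangle-\beta_k), \tag{8}$$

which is zero. Property (E1) completes the solution.

In a $\delta$-solution, zeros and opposites are formed with error at most $C\delta$. The error of a mean is at most the larger error of its arguments plus $C\delta$. Hence (8) is at most $C(L+d_k+2)\delta$ in absolute value. Since $2^{L+d_k}\leqslant8R$, the violation is at most $CR^2\delta$. For $\delta=0$ this shows that $X$ solves (4). □

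**Proposition 2** *In either layout, $K(\bar x)\succcurlyeq I$ and $\sum_j\bar x_j=V_0$. For an admissible field, let $T_i$ be the strain of the bar of row $i$ that meets the support.*

*(i) If $e_1,\dots,e_\nu$ solve the triple system exactly, some admissible field has value $V_0$ and $T_i=e_i$ for all $i$.*

*(ii) If an admissible field has value at least $V_0-\delta$, with $0\leqslant\delta<1$, then $e_i=T_i/\|T_i\|$ is defined and $\|e_i-T_i\|\leqslant\delta$. These vectors form an $18\delta^{1/8}$-solution.*

*Proof* Let $p$ be a free node of abscissa $\xi$. Let $\ell_1,\dots,\ell_m$ be the lengths and $S_1,\dots,S_m$ the strains of the bars leading to $p$ from the support of its row. Then $\sum_r\ell_r=\xi$ and $U_1(p)=\sum_r\ell_rS_r$. Lagrange's identity gives

$$\|U_1(p)\|^2=\xi\sum_r\ell_r\|S_r\|^2-\sum_{r<t}\ell_r\ell_t\|S_r-S_t\|^2. \tag{9}$$

The same identity holds for columns. Apply it to an ordinary displacement $u$, drop the last sum, and add over all free nodes and both directions. The result is $\|u\|^2\leqslant u^\top K(\bar x)u$. Each free node $p$ contributes $\|p\|^2$ to the total volume, which is therefore $V_0$.

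(i) Put $U_1(p_{ij})=z_je_i$ and $U_2(p_{ij})=z_ie_j$. All bars of row $i$ and column $i$ have strain $e_i$. By (7), the test bars have strains $-e_i$ or $-(e_i+e_j)$. The latter is the third vector of the triple containing the edge $ij$. So all strains are unit vectors, and the value is $V_0$.

(ii) By (9),

$$\xi^2-\|U_1(p)\|^2=\xi\sum_r\ell_r(1-\|S_r\|^2)+\sum_{r<t}\ell_r\ell_t\|S_r-S_t\|^2.$$

All terms on the right are nonnegative. Added over all free nodes and both directions, they total at most $\delta$.

If $p$ is in row $i$, then $S_1=T_i$ and $\xi\geqslant\ell_1\geqslant1$. Therefore

$$1-\|T_i\|^2\leqslant\delta,\qquad\sum_r\ell_r\|S_r-T_i\|^2\leqslant\delta.$$

The first inequality gives $T_i\neq0$ and $\|e_i-T_i\|\leqslant\delta$. By the Cauchy–Schwarz inequality, the second gives $\|U_1(p)-\xi T_i\|\leqslant\sqrt{\xi\delta}$.

The columns provide unit vectors $e'_j$ in the same way. At every free node we obtain

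$$\|U_1(p_{ij})/z_j-e_i\|\leqslant2\sqrt\delta,\qquad\|U_2(p_{ij})/z_i-e'_j\|\leqslant2\sqrt\delta.$$

The test bar at $p_{ii}$ now gives

$$1+2\|e_i-e'_i\|^2=\|2e_i-e'_i\|^2\leqslant(1+6\sqrt\delta)^2,$$

so $\|e_i-e'_i\|\leqslant5\delta^{1/4}$. The test bar of an edge $ij$ gives $\|e_i+e'_j\|\leqslant1+4\sqrt\delta$, so $\|e_i+e_j\|\leqslant1+9\delta^{1/4}$. For a triple $i,j,k$ we conclude that

$$\|e_i+e_j+e_k\|^2=\|e_i+e_j\|^2+\|e_j+e_k\|^2+\|e_i+e_k\|^2-3\leqslant297\,\delta^{1/4}. \qquad □$$

Let $\gamma_i^\pm$ be the vector in (2) for the first bar in the row of the vertex $a_i^\pm$. Define the linear map

$$X(Y)_{ij}=\tfrac14(\gamma_i^++\gamma_i^-)^\top Y(\gamma_j^++\gamma_j^-).$$

**Theorem 1** *From a bounded system (4), one can construct in time $N(\log N)^{O(1)}$ a plane ground structure and a feasible design $\bar x$ of (1), of volume $V_0$, with the following properties.*

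*(i) There are $O(N)$ nodes and bars, and bars may cross. Each free node is an end of at most five bars. The coordinates are rationals of $O(\log N)$ bits, and the bar lengths lie between $1/(CN)$ and $5/4$.*

*(ii) The design $\bar x$ is optimal if and only if (4) is feasible. In that case $Y\mapsto X(Y)$ maps the optimal set of (3) onto the solution set of (4).*

*(iii) If $Y$ is feasible in (3) and $tr(Y)\geqslant V_0-\delta$, then $X(Y)\in\mathcal D$ has violation at most $CR^2\delta^{1/8}$. In particular,*

$$V^*\leqslant V_0-\left(\frac{\varepsilon^*}{CR^2}\right)^{8}. \tag{10}$$

*Proof* Use the compact layout. Part (i) and the running time follow from the construction and Proposition 1.

For (iii), note that $X(Y)$ is given by (6) with the strains $T_i$ in place of the unit vectors. These strains have norm at most one, so $X(Y)\in\mathcal D$.

If $\delta\geqslant1$ the bound holds, because every matrix in $\mathcal D$ has violation at most $R$. If $\delta<1$, Proposition 2(ii) and Proposition 1 give the bound for the normalized strains. Removing the normalization changes each entry of $X$ by at most $2\delta$, and the violation by at most $2R\delta$. By Lemma 1 we may take $\delta=V_0-V^*$, which gives (10).

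If $\bar x$ is optimal, then (iii) with $\delta=0$ shows that $X(Y)$ solves (4) for every optimal $Y$. Conversely, let $X$ solve (4). Propositions 1 and 2(i) provide a feasible $Y$ with $tr(Y)=V_0$ and $X(Y)=X$. By Lemma 1, both $\bar x$ and $Y$ are optimal. □

## 5 Consequences for complexity

The first consequence concerns algorithms whose cost is polylogarithmic in the accuracy, as for polynomial interior point methods.

**Corollary 1** *Let $\alpha\geqslant1$. Suppose that $V^*$ can be computed with relative error $\theta$ in time $B^\alpha(\log(B/\theta))^{O(1)}$, for plane ground structures with $B$ bars and coordinates of $O(\log B)$ bits. Then, for $0<\varepsilon<1$, feasible bounded systems can be distinguished from those with $\varepsilon^*\geqslant\varepsilon$ in time*

$$N^\alpha\big(L+\log(N/\varepsilon)\big)^{O(1)}.$$

*Proof* In the first case $V^*=V_0$. In the second, $V^*\leqslant V_0-\Delta$ with $\Delta=(\varepsilon/(CR^2))^8$. Take $\theta=\Delta/(3V_0)$. Since $V_0\leqslant CN$, we have $\log(1/\theta)=O(L+\log(N/\varepsilon))$. □

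A known bound on the solution can be scaled to one, and a linear objective can be treated by bisection. The restriction to high accuracy matters. Problem (1) is a covering SDP, for which there are fast methods with cost polynomial in $1/\theta$, see [4].

For exact computation no bound on the solution is needed.

**Theorem 2** *Deciding whether $V^*\geqslant v$, for a plane ground structure with rational nodes and a rational $v$, is equivalent to SDFP under polynomial time many-one reductions. This remains true if no two bars cross and each free node is an end of at most five bars.*

*Proof* By Lemma 1, the question is whether (3) has a feasible point with $tr(Y)\geqslant v$. After adding slack variables and clearing denominators, this is an instance of SDFP.

Conversely, apply Lemma 2 and then the reduction with the noncrossing layout. There are $O(\nu^2)$ nodes, with coordinates of $O(\nu)$ bits. By Lemma 1 and Propositions 1 and 2, the instance is feasible if and only if $V^*\geqslant V_0$. □

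The graph of Step 2 gives the same conclusions for two classical relaxations. For a graph with edge set $E$, let $GW(G)$ be the maximum of $\frac12\sum_{ij\in E}(1-\langle e_i,e_j\rangle)$ over unit vectors [11]. The Lovász number $\vartheta(\overline G)$ of the complement is the least $\kappa>1$ for which there are unit vectors with $\langle e_i,e_j\rangle=-1/(\kappa-1)$ on all edges [14].

**Corollary 2** *Let $G$ be the unweighted graph of Step 2, which has $O(N)$ edges. If (4) is feasible, then $GW(G)=\frac34|E|$ and $\vartheta(\overline G)=3$. In general,*

$$GW(G)\leqslant\tfrac34|E|-\left(\frac{\varepsilon^*}{CR^2}\right)^2,\qquad\vartheta(\overline G)\geqslant3+\left(\frac{\varepsilon^*}{CR^2}\right)^2.$$

*Each of the following decision problems is polynomially equivalent to SDFP:*

*(a) whether a graph has $GW(G)\geqslant\frac34|E|$;*

*(b) whether a graph has $\vartheta(\overline G)\leqslant3$;*

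*(c) whether a partial symmetric matrix, with unit diagonal and all other specified entries equal to $-1/2$, has a positive semidefinite completion.*

*Proof* A triple contributes $\frac94-\frac14\|e_i+e_j+e_k\|^2$ to the objective of $GW$. If its inner products equal $-1/(\kappa-1)$, then $\|e_i+e_j+e_k\|^2=3(\kappa-3)/(\kappa-1)$. The equalities and bounds follow from Proposition 1.

With $-1/2$ specified on the edges of $G$, the completions in (c) are the Gram matrices of the exact solutions. Lemma 2 now reduces SDFP to each of the three problems. Each is itself a semidefinite feasibility problem. □

## 6 Other models of structural optimization

### 6.1 Primary loads and eigenfrequencies

The robust model of [7], also used in [5], has primary loads and secondary loads of a prescribed magnitude $r$. Take one primary load $f$ of unit norm, and secondary loads spanning its orthogonal complement. The optimal compliance at unit volume is then the optimal value of (1) with $I$ replaced by $ff^\top+r^2(I-ff^\top)$.

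For $r=1$ this is (1). For any other fixed rational $r\in(0,1)$, add a separate free node, held by a horizontal and a vertical bar of unit length. Let $f$ act horizontally there. The optimal value becomes $r^2V^*+1+r^2$, so the hardness statements of Corollary 1 and Theorem 2 carry over.

Next place a unit point mass at each free node, and give the bars density $\varrho$. At unit volume, the consistent or lumped mass matrix satisfies $I\preccurlyeq M(x)\preccurlyeq(1+\varrho)I$. The largest attainable fundamental eigenvalue $\lambda^*$, see [3], therefore satisfies

$$\frac1{(1+\varrho)V^*}\leqslant\lambda^*\leqslant\frac1{V^*}.$$

So both results apply to eigenfrequency maximization with massless bars. Corollary 1 also applies with a positive density that is part of the input, by taking $\varrho$ of the order of $\theta$.

### 6.2 Geometry optimization

Now let some nodal coordinates $y$ vary in a box, under a single load $f$. The simultaneous design of geometry and bar volumes [2], [6] is the nonlinear SDP

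$$\min_{x,y,\tau}\ \tau\quad\text{s.t.}\quad\begin{bmatrix}\tau&f^\top\\ f&K(x,y)\end{bmatrix}\succcurlyeq0,\quad\sum_jx_j\leqslant1,\quad x\geqslant0,\quad y\in[1,2]^n. \tag{11}$$

Let $\tau(y)$ be its optimal value for fixed $y$. We call a truss *determinate* if its vectors $\gamma_j$ form a basis, that is, if it is rigid and statically determinate. Polynomials are given as lists of monomials, each written as a product of variables.

**Theorem 3** *Let $\varphi$ be a polynomial with rational coefficients in which each of $y_1,\dots,y_n$ occurs, $n\geqslant 1$. One can construct in polynomial time a plane instance of (11) and a rational $W_0$ such that*

$$\sqrt{\tau(y)}=W_0+\varphi(y)\qquad\text{for all }y\in[1,2]^n.$$

*The $y_i$ are the abscissas of $n$ unloaded free nodes, and all other coordinates are fixed. For every $y$ in the box, the truss is determinate and every bar is in strictly positive tension.*

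*Proof* **Nodes and bars.** Join each moving node $r_i=(y_i,i)$ to supports at the origin and at $a_i=(0,i)$.

For each nonconstant term $c\,y_{i_1}\cdots y_{i_d}$ of $\varphi$ we build a chain. Choose integer heights $\eta_1>\dots>\eta_d>n$, of polynomial size and not shared with another chain. Put $p_d=(2\eta_d+1,\eta_d)$. For $k=d-1,\dots,1$, let $t_k$ be the point of height $\eta_k$ on the line through $a_{i_{k+1}}$ and $p_{k+1}$, and put $p_k=t_k+(1,0)$. These are the free nodes of the chain.

All of them lie in the region $\{(\xi,\eta):\xi>2\eta,\ \eta>n\}$. Indeed, $\xi-2\eta$ is negative at $a_{i_{k+1}}$ and positive at $p_{k+1}$, so it is positive at $t_k$, which lies beyond $p_{k+1}$.

Add a support $t_d=(-\operatorname{sign}c,\eta_d)$. For $k<d$, add a support $o_k$ at the orthogonal projection of $t_k$ onto the line $\xi=\eta$. The bars of the chain are

$$p_kr_{i_k},\ \ p_kt_k\quad(k\leqslant d),\qquad t_kp_{k+1},\ \ t_ko_k\quad(k<d).$$

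Order the free nodes along each chain as $p_1,t_1,p_2,\dots,p_d$, and put the $r_i$ last. Each free node has exactly two bars leading to later nodes or supports, and these two are never parallel. The matrix with columns $\gamma_j$ is therefore block triangular with nonsingular diagonal blocks. So the truss is determinate.

**Forces.** Apply at $p_1$ the load $Q_1(p_1-a_{i_1})$, with a constant $Q_1>0$.

Suppose that $p_k$ receives the force $Q_k(p_k-a_{i_k})$, with $Q_k>0$, from the load or from the preceding bar. By vertical equilibrium, the bar to $r_{i_k}$ exerts the force $Q_k(r_{i_k}-p_k)$. These two forces add up to $Q_ky_{i_k}(1,0)$. Thus the horizontal bar $p_kt_k$ has tension $Q_ky_{i_k}$.

For $k<d$, write $p_{k+1}-a_{i_{k+1}}=(A,B)$, where $A,B>0$ do not depend on $y$. Since

$$(1,0)=\frac{(A,B)+B(1,-1)}{A+B},$$

both remaining bars at $t_k$ are in tension, and $Q_{k+1}=Q_ky_{i_k}/(A+B)$. We choose the rational $Q_1$ so that the last bar $p_dt_d$ has tension $|c|\,y_{i_1}\cdots y_{i_d}$.

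The node $r_i$ receives positive multiples of vectors $p-r_i$, where $p=(\xi,\eta)$ is a chain node. We have

$$p-r_i=(\eta/i-1)\,r_i+(\xi-\eta y_i/i)\,(1,0).$$

Both coefficients are positive, so the two bars from $r_i$ to its supports are in tension.

**Compliance.** Let $\omega_j>0$ be the tension of bar $j$ times its length. Equilibrium reads $\sum_j\omega_j\gamma_j=f$. Since the $\gamma_j$ form a basis, the matrix inequality in (11) is equivalent to $x>0$ and $\tau\geqslant\sum_j\omega_j^2/x_j$. The Cauchy–Schwarz inequality then gives $\sqrt{\tau(y)}=\sum_j\omega_j$.

Following Maxwell [17], multiply the equilibrium equation of each free node by its position, and add. This gives

$$\sum_j\omega_j=\sum_{p\ \text{free}}\langle f(p),p\rangle-\sum_{j=po}\omega_j\frac{\langle o,p-o\rangle}{\|p-o\|^2},$$

where the last sum runs over the bars joining a free node $p$ to a support $o$.

The first sum on the right is constant, because the loaded nodes do not move. In the second, $\langle o,p-o\rangle=0$ for the bars ending at the origin, at $a_i$ and at $o_k$. Only the bars $p_dt_d$ remain. Each adds $\operatorname{sign}c$ times its tension, that is $c\,y_{i_1}\cdots y_{i_d}$, to the right hand side.

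The formula follows with $W_0=\sum_p\langle f(p),p\rangle-\varphi(0)$. Coordinates and loads have polynomial bit length, since each step along a chain applies an affine map with small rational coefficients. □

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains the feasibility problem for nonlinear SDP with polynomial data. The class CLS of continuous local search problems equals PPAD $\cap$ PLS.

**Corollary 3** *For determinate plane trusses under one load, deciding whether (11) has a feasible point with $\tau$ at most a given rational is $\exists\mathbb R$-complete. Computing a Karush-Kuhn-Tucker (KKT) point of $\tau(y)$ on the box is CLS-hard.*

*Proof* The decision problem is in $\exists\mathbb R$, since the entries of $K(x,y)$ are rational functions.

By [1], it is $\exists\mathbb R$-complete to decide whether equations of the forms $u=1$, $u+v=w$ and $uv=1$ have a common solution with all variables in $[1/2,2]$. Rescale the variables to $[1,2]$ and let $\varphi$ be the sum of the squared residuals. By Theorem 3, a solution exists if and only if $\min_y\tau(y)\leqslant W_0^2$.

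By [10], computing a KKT point of a quadratic polynomial $\varphi$ on a box is CLS-complete. Since $\nabla\tau=2\sqrt\tau\,\nabla\varphi$ and $\tau>0$, the functions $\tau$ and $\varphi$ have the same KKT points. □

In the geometry model of [5], the sectional areas are prescribed. For that model we prove a weaker statement.

**Corollary 4** *For determinate plane trusses with prescribed areas and one load, it is NP-hard to decide whether some $y$ in the box meets a given compliance bound.*

*Proof* Modify the construction as follows. Place the last nodes $p_d$ of all chains at height $n+1$, with distinct abscissas greater than $2(n+1)$. Let the horizontal bar of each end at the next such node on its left. The leftmost one is joined to a support at distance one on its left, and receives the additional load $(\varphi(0),0)$. Give each $Q_1$ the sign of its coefficient $c$.

The truss is still determinate, and the leftmost of these horizontal bars carries the force $\varphi(y)$. Give this bar area one. All other forces and lengths are bounded on the box by a computable number of polynomial bit length. Hence the other areas can be chosen so large that the compliance lies in $[\varphi(y)^2,\varphi(y)^2+\frac12]$.

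Let $\varphi$ be the multilinear polynomial that counts the unsatisfied clauses of a 3-SAT formula, with truth values $y_i-1$. Its minimum on the box is attained at a vertex. It is zero if the formula is satisfiable, and at least one otherwise. So the compliance bound $\frac12$ can be met exactly when the formula is satisfiable. □

## 7 Conclusions

Robust design of plane trusses has the full worst case difficulty of semidefinite programming. This holds for exact computation, even without crossing bars. For bounded problems and high accuracy it also holds at the level of the exponent in the running time, when bars may cross. Rank one data and plane geometry are therefore not enough to obtain a better exponent than for general sparse problems.

With moving nodes, one load on a determinate truss already produces arbitrary polynomial objectives. This supports the use of general nonlinear methods, such as that of [5], for these models.

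Two cases are not settled here. Our eigenfrequency statements need point masses that dominate the mass of the bars. For geometry optimization with prescribed areas we proved NP-hardness, and not $\exists\mathbb R$-completeness.
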